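# How Many Qualifiers Does a Common Ground for Horn Rules Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ozaki, Rehman, Turk and Slavkovik define a common ground for the Horn rules of several stakeholders, and argue that cycles, redundancy and conflicts can each prevent one from existing. We study what happens when rules may be qualified by new yes/no attributes. We require every rule, given or produced, to be applicable without violating the background knowledge. If no stakeholder entails a given rule with an antecedent atom deleted, then $m$ rules always have a common ground with $(1+o(1))\log_3 m$ new attributes, even in the presence of cycles, redundancy and conflicts. It can be computed in polynomial time, and the leading constant is optimal. If the rules are also non-redundant, existence survives two strengthenings of the definition. Under the stronger one, some inputs force $\Omega(\log m)$ atoms to be added to a single rule, however many attributes are available.

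## 1 Introduction

An autonomous system may receive rules of conduct from stakeholders who disagree. Ozaki et al. [1] represent such rules as Horn clauses and give six postulates for a *common ground*, a coherent set of rules obtained by making the given ones more specific. Their algorithm takes inputs that are acyclic, non-redundant and not in conflict, and adds at most one atom to a rule. They offer a counterexample for the removal of each condition. For a conflict, they suggest asking the stakeholders for qualifiers that were overlooked.

We ask whether qualifiers always help, and how many are needed.

**Example 1.** A delivery robot finds a closed door. Two stakeholders propose
$$\mathsf{closed}\to\mathsf{wait},\qquad \mathsf{closed}\to\mathsf{leave},$$
and the two actions exclude each other. Neither rule is more specific, so this is a conflict. If the robot can tell rain from dry weather, then
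$$(\mathsf{closed}\wedge\mathsf{dry})\to\mathsf{wait},\qquad(\mathsf{closed}\wedge\mathsf{rain})\to\mathsf{leave}$$
is a common ground. ◁

Separating rules in this way is easy. The difficulty is the sixth postulate, which is meant to keep unrelated atoms out. It demands that reversing any one added atom, in any one rule, create an incoherence. In Example 1 the two rules justify each other. In general, rules interact through long and cyclic derivations, and qualifying one rule can destroy the justification for another.

We treat the postulate as stated in [1] and in two stronger forms, *strict* and *direct*. All rules must be *usable*, that is, non-trivial and applicable without violating the background knowledge. Inputs are *prime*: no stakeholder entails a given rule with an antecedent atom deleted. For such inputs with $m$ rules, we prove the following.

- The worst-case number of qualifiers needed for a common ground is $(1+o(1))\log_3 m$ (Theorems 6 and 11). None of the three conditions of [1] is assumed, and primality cannot be dropped.
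- For non-redundant inputs, strict and direct common grounds always exist. The worst-case number of qualifiers for strict ones is $\Theta(\log m)$ (Theorems 6 and 12).
- Given enough qualifiers, two added atoms per rule suffice, and three in the strict, non-redundant case. Direct common grounds can need $(\frac12-o(1))\log_2 m$ added atoms in one rule (Theorem 7).

Section 2 gives the definitions and Section 3 the results. Sections 4 and 5 cover related work and open questions. Proofs are in the appendix.

## 2 Rules, Qualifiers, and Common Ground

### 2.1 Rules

**Syntax and semantics.** A *rule* $\phi$ is a definite Horn clause, with antecedent set $\mathsf{ant}(\phi)$ and consequent $\mathsf{con}(\phi)$. We write $\phi^{-p}$, $\phi^{q\setminus p}$ and $\phi^{+C}$ for the results of deleting $p$, replacing $p$ by $q$, and adding the set $C$ in the antecedent. We call $\phi^{+C}$ a *version* of $\phi$, also when $C=\emptyset$. Let $\mathrm{cl}_F(X)$ be the closure of a set of atoms $X$ under a set of rules $F$. Then $F\models\phi$ iff $\mathsf{con}(\phi)\in\mathrm{cl}_F(\mathsf{ant}(\phi))$.

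**Scenario.** A *profile* consists of rule sets $F_1,\dots,F_n$, one per stakeholder, and background knowledge $\mathcal B$. The latter is a set of clauses $(p\wedge q)\to\bot$ with $p\neq q$. Such $p$ and $q$ are *excludents* of each other, and every atom has an excludent. Throughout, $R=\bigcup_iF_i$ and $m=|R|$. The profile is

- *prime* if $F_i\not\models\phi^{-p}$ for all $i$, all $\phi\in R$ and all $p\in\mathsf{ant}(\phi)$;
- *non-redundant* if no rule of $R$ follows from the others;
- *acyclic* if the arcs from antecedent atoms to consequents form no directed cycle;
- *flat* if no consequent occurs in an antecedent.

Any profile can be made prime, keeping $R$ up to equivalence, by repeatedly replacing $\phi$ with $\phi^{-p}$ when $R\models\phi^{-p}$.

A rule is *usable* if its consequent is not in its antecedent and no two of its atoms exclude each other. **We require all rules of profiles and of common grounds to be usable.** This requirement is not made in [1]. Without it, a stakeholder could be represented by a rule that applies in no situation allowed by $\mathcal B$ and the rule itself. Our lower bounds depend on it.

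**Qualifiers.** A *qualifier* is a pair of new atoms $x,\bar x$ that exclude each other and nothing else. A *cube* is a set of qualifier atoms with at most one from each pair. A *flip* of a cube replaces one of its atoms by the opposite atom.

### 2.2 Coherence

**Definition 2** ([1]). For $\psi,\phi\in F$, we say that $\psi$ *reaches* $\phi$ if $\mathsf{ant}(\phi)\subseteq\mathrm{cl}_F(\mathsf{ant}(\psi))$. If their consequents also exclude each other, we call $(\psi,\phi)$ a *clash*. The set $F$ is *coherent* if it has no clash and none of its rules follows from the others.

### 2.3 Common Ground

Call $p\in\mathsf{ant}(\phi)$ *dispensable* if some $F_i$ entails $\phi^{-p}$. Every atom added to a stakeholder's rule is dispensable.

**Definition 3** ([1, Definition 8]). A set of rules $F$ is a *common ground* if:

- **(P1)** $F$ is coherent;
- **(P2)** $F\equiv R$ whenever $R$ is coherent;
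- **(P3)** for $\phi\in R$, the set $\mathrm{cl}_F(\mathsf{ant}(\phi))$ contains no excludent of $\mathsf{con}(\phi)$;
- **(P4)** each rule of $F$ is a version of a rule of $R$;
- **(P5)** each rule of $R$ has a version in $F$;
- **(P6)** each dispensable atom $p$ of each $\phi\in F$ has an excludent $q$ such that $F\cup\{\phi^{q\setminus p}\}$ is incoherent.

For non-trivial rules, being a version of $\psi$ is the same as being entailed by $\psi$. We state (P6) in contrapositive form; the premise $F_i\models\phi^{q\setminus p}$ of [1] follows from $F_i\models\phi^{-p}$. A common ground *with $k$ qualifiers* is a common ground after $k$ qualifiers have been added to $\mathcal B$.

The incoherence in (P6) may be a mere redundancy. The following variants exclude this.

**Definition 4.** A common ground is *strict* if, in (P6), $q$ can always be chosen so that $F\cup\{\phi^{q\setminus p}\}$ has a clash. It is *direct* if $q$ can always be chosen so that $\phi^{q\setminus p}$ is one of the two rules of a clash.

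Direct justification is the kind used in Example 1 and in the *lex specialis* repairs of [1].

**Example 5.** The cyclic counterexample of [1] has one stakeholder for each of
$$p\to q,\quad r\to p,\quad q\to r,\quad (r\wedge\bar s)\to\bar q,\quad(q\wedge\bar t)\to\bar p,\quad(p\wedge u)\to\bar r .$$
Add $s$ to the second rule and $\bar u$ to the third. Forward chaining verifies (P1) and (P3). Reversing $s$ lets $r\wedge\bar s$ derive $q$, and reversing $\bar u$ lets $p\wedge u$ derive $r$. The result is therefore a strict common ground, though not a direct one. So that counterexample presupposes a more local form of (P6) than the stated one. ◁

## 3 Finding Common Grounds with Qualifiers

We begin with the negative results. In both theorems, a common ground may add atoms of the profile as well as qualifier atoms.

**Theorem 6.**

(a) For every $m\ge2$ there is a prime, non-redundant, flat profile with $m$ rules for which every common ground needs at least $\log_3m+\frac12\log_3\log m-O(1)$ qualifiers.

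(b) There is a non-redundant, acyclic profile, which is not prime, that has no common ground with any number of qualifiers.

**Theorem 7.** For every $d\geq1$ there is a prime, non-redundant, acyclic profile with $O(d^22^d)$ rules and the following property. In every direct common ground, with any number of qualifiers, all versions of some rule have more than $d/2$ added atoms.

To match Theorem 6(a), we use families of cubes that justify their own flips.

**Definition 8.** A *pattern* consists of two non-empty families of non-empty cubes: *short* cubes, all of one size, and *long* cubes, all of one larger size. We require that

1. no short cube is contained in a long cube;
2. every flip of a short cube is contained in a long cube;
3. every flip of a long cube contains a short cube.

Two patterns are *separated* if no cube of either is contained in a cube of the other.

**Example 9.** The short cubes $\{x\},\{y\}$ and the long cube $\{\bar x,\bar y\}$ form a pattern. Copies on disjoint qualifiers are separated, but this gives only $k/2$ patterns on $k$ qualifiers. ◁

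There are $3^k$ cubes on $k$ qualifiers. The main combinatorial step shows that there are almost as many separated patterns.

**Lemma 10.** On $k$ qualifiers there are $3^{k-O(k^{2/3}\log k)}$ pairwise separated patterns. They can be constructed in time $2^{O(k)}$.

Almost all cubes have size about $2k/3$. The proof therefore needs a pattern with cubes of that size which accounts for every flip and yet stays inside a Hamming ball of radius $o(k)$. We obtain it from the low-weight words of a linear code.

> **Algorithm 1: Qualifying a prime profile**
> 1. If $R$ is coherent, return $R$.
> 2. Find the least $k$ for which Lemma 10 supplies $m$ patterns.
> 3. Assign a different pattern to each rule of $R$.
> 4. Return all $\phi^{+C}$ with $\phi\in R$ and $C$ a cube in the pattern of $\phi$.

**Theorem 11.** Given a prime profile with $m$ rules, Algorithm 1 returns in polynomial time a common ground with
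$$\log_3m+O\big((\log m)^{2/3}\log\log m\big)$$
qualifiers. There is also a common ground with $2m$ qualifiers and at most two added atoms per rule.

If the profile is also non-redundant, both existence bounds hold with $m$ replaced by $\chi$, the least number of colours for the consequents such that excludents get different colours.

In particular, if every atom has exactly one excludent, four qualifiers suffice for all prime, non-redundant profiles.

Algorithm 1 meets (P6) through redundancy. Neither existence nor the logarithmic order depends on that feature of the definition.

**Theorem 12.** Every prime, non-redundant profile with $m$ rules has

(a) a strict common ground with $2\log_2m+O(\log\log m)$ qualifiers;

(b) a strict common ground with at most $2m^2$ qualifiers and at most three added atoms per rule;

(c) a direct common ground with $(1+o(1))\log_3m$ qualifiers, provided the profile is flat;

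(d) a direct common ground with at most $3^m$ qualifiers.

Those in (a)–(c) can be computed in polynomial time.

By Theorem 6(a), the order in (a) and the leading constant in (c) are optimal. By Theorem 7, no constant can replace "three" in (b) if the common ground must be direct.

## 4 Related Work

The closest work is that of Ozaki et al. [1]. We use their definitions but none of their theorems. The notion reappears under the name *middle ground* in [2], and George and Ozaki [3] define a variant for general logics and study it for preferences. We know of no earlier bounds on the number of qualifiers that a common ground needs.

Putting new atoms into antecedents is an old device, found in McCarthy's abnormality predicates [4] and Poole's named defaults [5]. Thevapalan and Kern-Isberner [6] resolve conflicts in answer set programs by extending rule bodies. What is particular to our problem is that every added atom must pass the test in (P6).

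We borrow three classical tools. The antichain bound in Theorem 6(a) is well known, and we prove it by Lubell's chain counting [7]. The last step of Lemma 10 is Gilbert's greedy packing [8]. Theorem 7 uses the tournaments of Erdős [9]. Our use of the word "attack" for sets of rules follows argumentation theory [10].

## 5 Discussion

For prime profiles, the absence of a common ground can always be cured by enlarging the vocabulary, and $(1+o(1))\log_3m$ attributes are the worst-case cost. The attributes need have nothing to do with the dispute. So (P6) does not keep unrelated conditions out, even in its direct form.

Our constructions measure what the postulates permit, and we do not propose them as fair compromises. For instance, every full assignment to $x$ and $y$ satisfies a cube of Example 9, so in a fully described situation that common ground fires the same rules as the input. A definition that guarantees guidance in such situations needs a further postulate.

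Two gaps remain. For strict common grounds, the worst-case number of qualifiers lies between $\log_3m$ and $(2+o(1))\log_2m$. For direct common grounds of profiles that are not flat, we do not know whether polynomially many suffice.

## References

[1] A. Ozaki, A. Rehman, P. Turk, M. Slavkovik. Finding common ground for incoherent Horn expressions. arXiv:2209.06455, 2022.

[2] A. Ozaki, A. Rehman, M. Slavkovik. Finding middle grounds for incoherent Horn expressions: the moral machine case. *Autonomous Agents and Multi-Agent Systems* 38, 2024.

[3] A.-M. George, A. Ozaki. On middle grounds for preference statements. *IJCAI*, 2025. arXiv:2508.09553.

[4] J. McCarthy. Applications of circumscription to formalizing common-sense knowledge. *Artificial Intelligence* 28, 1986.

[5] D. Poole. A logical framework for default reasoning. *Artificial Intelligence* 36, 1988.

[6] A. Thevapalan, G. Kern-Isberner. On establishing robust consistency in answer set programs. *Theory and Practice of Logic Programming*, 2022. doi:10.1017/S1471068422000357.

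[7] D. Lubell. A short proof of Sperner's lemma. *Journal of Combinatorial Theory* 1, 1966.

[8] E. N. Gilbert. A comparison of signalling alphabets. *Bell System Technical Journal* 31, 1952.

[9] P. Erdős. On a problem in graph theory. *The Mathematical Gazette* 47, 1963.

[10] S. H. Nielsen, S. Parsons. A generalization of Dung's abstract framework for argumentation: arguing with sets of attacking arguments. *ArgMAS*, 2006.

## A Proofs for Section 3

### Proof of Theorem 6

(a) Let $F_i=\{a\to c_i\}$ for $1\le i\le m$. The $c_i$ exclude each other, and $a$ excludes an atom $\bar a$. This profile is prime, non-redundant and flat.

A usable version of $a\to c_i$ can add only a cube. Versions of different rules clash if one cube contains the other. By (P1) and (P5), a common ground with $k$ qualifiers thus yields $m$ pairwise incomparable cubes.

Choose a random cube of size $k$ and a random order of its atoms. A fixed cube of size $j$ is an initial segment with probability $1/(2^j\binom kj)$. These events are disjoint for incomparable cubes. Hence
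$$m\le\max_j2^j\binom kj=O(3^k/\sqrt k),$$
which gives the bound.

(b) Take one stakeholder with the rules $a\to d$, $d\to p$ and $(a\wedge p)\to c$. Let $c$ exclude $d$, and let an atom $q$ exclude $a,d,p,c$.

Suppose $F$ is a common ground. By usability, $q$ does not occur in $F$, and a version $\phi\in F$ of the third rule has antecedent $\{a,p\}\cup C$ for a cube $C$. The atom $p$ is dispensable, so $F\cup\{\phi'\}$ is incoherent for $\phi'=\phi^{q\setminus p}$.

No rule of $F$ reaches $\phi'$. So either $F\models\phi'$, or $\phi'$ reaches a rule with consequent $d$. In both cases, forward chaining from $\{a,q\}\cup C$ fires a rule of $F$. The first such rule needs neither $d$ nor $p$, so it is a version of $a\to d$. By usability its antecedent lies in $\{a\}\cup C$. Then $\phi$ reaches it, which is a clash in $F$. ∎

### Proof of Theorem 7

Erdős [9] proved that there is a tournament with $O(d^22^d)$ vertices in which, for every set of at most $d$ vertices, some other vertex has an arc to all of them. Reverse its arcs and write $N(v)$ for the out-neighbours of $v$. Then:

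$(*)$ If $|K|\le d$, some vertex $v\notin K$ has $N(v)\cap K=\emptyset$.

Take atoms $a,q$, and atoms $b_v,c_v,e_v$ for each vertex $v$. Let $q$ exclude all the others. Let $e_v$ exclude $c_v$ and every $b_u$ with $u\ne v$. Let $A$ consist of $a$ and all $b_v$. There is one stakeholder for each of the rules
$$\gamma_v:\ \bigwedge A\to c_v,\qquad \alpha_v:\ \Big(b_v\wedge\bigwedge_{u\in N(v)}c_u\Big)\to e_v .$$
The rules are usable and acyclic. Their consequents are distinct, so the profile is prime and non-redundant.

Let $F$ be a direct common ground. By usability, no antecedent in $F$ contains $q$ or any $e_w$. When we consider an added atom of $\phi\in F$, we write $\phi'$ for the rule that directness provides.

*Step 1: no version of $\alpha_v$ in $F$ contains $a$.* Otherwise $\phi'$ has $q$ in place of $a$. No rule of $F$ reaches $\phi'$, since $q$ is never derived. Also $\phi'$ reaches no version of $\gamma_v$, since $a$ is never derived. This contradicts directness.

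Replacing an added atom by an excludent therefore never introduces or removes $a$. So in every clash below, a rule with consequent $c_v$ reaches a rule with consequent $e_v$.

*Step 2: versions of $\gamma_v$ in $F$ add only cubes.* The only other candidates are the atoms $c_w$. Such an atom is replaced by $e_w$ or $q$, which occur in no antecedent of $F$. Every rule of $F$ reached by $\phi'$ is then also reached by $\phi$. So $F$ would have a clash.

*Step 3: the set $K=\{v:\gamma_v\notin F\}$ has more than $d$ elements.* Let $Z=\mathrm{cl}_F(A)$. It contains neither $q$ nor a qualifier atom. By (P3), it contains no $e_u$.

Fix $v\notin K$. By (P1), $\gamma_v$ is its own only version in $F$. Let $\phi\in F$ be a version of $\alpha_v$. An added atom of $\phi$ would be some $b_w$, some $c_w$ or a qualifier atom. None of these has an excludent in $Z$, so $\gamma_v$ would not reach $\phi'$. Hence $\phi=\alpha_v$.

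Since $e_v\notin Z$, some $u\in N(v)$ has $c_u\notin Z$, and then $u\in K$. This holds for every $v\notin K$, so $|K|>d$ by $(*)$.

*Step 4: the cubes must grow.* Say that $v$ *has* the cube $C$ if $\gamma_v^{+C}\in F$. For $v\in K$, let $w(v)\ge1$ be the least size of a cube that $v$ has. Suppose $v$ has $C$, with $|C|=w(v)$, and let $C'$ be a flip of $C$. By directness, $\gamma_v^{+C'}$ reaches a version of $\alpha_v$ in $F\cup\{\gamma_v^{+C'}\}$. This has two consequences.

1. The vertex $v$ does not have $C'$, because $F$ has no clash.
2. Every $u\in N(v)\cap K$ has a cube contained in $C'$, because $c_u$ is derived. If $w(u)=w(v)$, that cube is $C'$.

Suppose three vertices of $K$ have the same value of $w$. Name them so that $v\to u\to u'$ is a path, and take $C,C'$ for $v$ as above. By (2), $u$ has $C'$, and hence $u'$ has $C$. Both ends of the arc between $v$ and $u'$ now have $C$. By (2), its head also has $C'$, contradicting (1).

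So $w$ takes each value at most twice on $K$, and some $v$ has $w(v)\ge|K|/2>d/2$. ∎

### Proof of Lemma 10

Write cubes as words over $\{0,1,*\}$, where $*$ marks an absent qualifier. The *weight* of a word is its number of ones.

**Lemma 13.** Let $r\ge6$ be even and $s=\binom r3$. There is a pattern on $s$ qualifiers in which every cube has weight at most $r^2$ and at most $r^2$ stars.

*Proof.* Index the qualifiers by the three-element subsets $t$ of $\{1,\dots,r\}$. Define a linear map $h:\mathbb F_2^s\to\mathbb F_2^r$ by
$$h_l(x)=\sum_{t\not\ni l}x_t .$$
The long cubes are the words $x\in\mathbb F_2^s$ with $h(x)=0$ and weight at most $r^2$. For each $l$, the short cubes of *type* $l$ are the words that have stars exactly at the triples containing $l$ and have odd weight at most $r^2-r$. Both families are non-empty, and every short cube has $\binom{r-1}2\le r^2$ stars. We check Definition 8.

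(1) A word $x$ extending a short cube of type $l$ has $h_l(x)=1$, so it is not long.

(2) Let $H_t$ be the image under $h$ of the unit vector at $t$. It is the indicator vector of the complement of $t$. The vectors $H_t$ with $l\in t$ span $\{\sigma:\sigma_l=0\}$. Indeed, $H_{\{l,a,b\}}+H_{\{l,a',b\}}$ is the indicator of $\{a,a'\}$, so the span contains all even-weight vectors of that subspace, and each $H_t$ has odd weight $r-3$.

A flip of a short cube of type $l$ has even weight at most $r^2-r+1$. Fill its stars with zeros to get a word $x$ with $h_l(x)=0$. The subspace above has dimension $r-1$, so $h(x)$ is a sum of at most $r-1$ vectors $H_t$ with $l\in t$. Setting those positions to one gives a long cube that contains the flip.

(3) Let $x'$ be a long cube flipped at $t$. It has weight at most $r^2+1$, and $h_l(x')=1$ for every $l\notin t$. It suffices to find $l\notin t$ such that $x'$ has at most $r^2-r$ ones at triples avoiding $l$.

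If $x'$ has weight at most $r^2-r$, any $l\notin t$ works. Otherwise it has ones at $r^2-r$ or more triples other than $t$, each of which contains an element outside $t$. Some $l\notin t$ lies in at least $(r^2-r)/(r-3)\ge r+1$ of them. At most $r^2+1-(r+1)=r^2-r$ ones avoid this $l$. ∎

Now let $k$ be large, and let $r$ be the largest even integer with $s=\binom r3\le2k/3$. Then $r=O(k^{1/3})$ and $s\ge k/2$. Also $2k/3-s<\binom{r+2}3-\binom r3=r^2$.

Let $T_j=2^j\binom kj$ be the number of cubes of size $j$. The ratio $T_{j+1}/T_j=2(k-j)/(j+1)$ shows that $T_j$ is largest at $j=\lceil2k/3\rceil$, where it is at least $3^k/(k+1)$. The ratio is at most $2$ for $j\ge s$. Hence
$$T_s\ge\frac{3^k}{(k+1)\,2^{r^2+1}} .$$

Greedily choose cubes of size $s$, called *centres*, whose words have pairwise Hamming distance greater than $5r^2$. A ball of that radius contains at most $(3k)^{5r^2}$ words. We therefore get at least $T_s/(3k)^{5r^2}=3^{k-O(k^{2/3}\log k)}$ centres.

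On the qualifiers of each centre, place the pattern of Lemma 13, with the centre playing the role of the all-zero word. Every cube of the pattern is within distance $2r^2$ of its centre. All cube sizes lie between $s-r^2$ and $s$, so two nested cubes are within distance $r^2$ of each other. Their centres are then within distance $5r^2$, and hence equal. So the patterns are separated. Exhaustive enumeration performs all steps in time $2^{O(k)}$. ∎

### Proof of Theorem 11

If $R$ is coherent, it is itself a direct common ground. A violation of (P3) would give a clash, and by primality no atom is dispensable. In this proof and the next we therefore assume that $R$ is incoherent, so that (P2) holds vacuously.

A set $S\subseteq R$ *attacks* $\gamma\in R$ if $\mathrm{cl}_S(\mathsf{ant}(\gamma)\cup\{\mathsf{con}(\gamma)\})$ contains an excludent of $\mathsf{con}(\gamma)$. Since $\gamma$ is usable, that excludent must be derived by a rule of $S$. Whether $\gamma$ belongs to $S$ makes no difference. A set is *harmless* if it attacks no rule of $R$.

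All our constructions give each $\phi\in R$ a non-empty family of pairwise incomparable cubes, and let $F$ consist of the corresponding rules $\phi^{+C}$. Let $R[C]$ be the set of rules that have a cube contained in $C$. Qualifier atoms are never derived. So for every set $X$ of atoms of the profile,
$$\mathrm{cl}_F(X\cup C)=\mathrm{cl}_{R[C]}(X)\cup C.\tag{$\dagger$}$$

**Lemma 14.** Let the profile be prime and $R$ incoherent. Suppose $R[\emptyset]$ is harmless. Suppose also that, for each cube $C$ of each rule $\phi$, the set $R[C]\setminus\{\phi\}$ neither attacks nor entails $\phi$. Then $F$ consists of usable rules and satisfies (P1)–(P5), and only qualifier atoms are dispensable.

*Proof.* Usability, (P2), (P4) and (P5) are immediate. By $(\dagger)$, the assumptions on attacks give (P3) and the absence of clashes. No other cube of $\phi$ lies in $C$, so the other rules of $F$ entail $\phi^{+C}$ only if $R[C]\setminus\{\phi\}$ entails $\phi$. This gives (P1). Finally, let $p\in\mathsf{ant}(\phi)$. Qualifiers do not occur in $F_i$, so $F_i\models(\phi^{+C})^{-p}$ would imply $F_i\models\phi^{-p}$, against primality. ∎

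In Algorithm 1 we have $R[\emptyset]=\emptyset$, and $R[C]=\{\phi\}$ for every cube $C$ of $\phi$. So Lemma 14 applies. A flip $C'$ of $C$ properly contains, or is properly contained in, a cube of $\phi$. Then $F\cup\{\phi^{+C'}\}$ has two distinct rules of which one entails the other. This proves (P6).

Lemma 10 gives the bound on $k$, and $2^{O(k)}$ is polynomial in $m$. Using disjoint copies of Example 9 instead gives $2m$ qualifiers and at most two added atoms.

If $R$ is non-redundant, use one pattern per colour. Then $R[C]$ consists of the rules whose consequents have the colour of $\mathsf{con}(\phi)$. This set does not attack $\phi$, and the rest of the argument is unchanged. ∎

### Proof of Theorem 12

The entailment condition of Lemma 14 holds throughout, by non-redundancy.

**Parts (a) and (b).** Call $S\subseteq R$ *critical* if it is not harmless but all its proper subsets are. Start with $U=R$ and an empty list of pairs $(S_j,\gamma_j)$. Consider the sets $U$ and $U\cup(S_j\setminus\{\alpha\})$, for listed $S_j$ and $\alpha\in S_j$. While one of them is not harmless:

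- shrink it to a critical set $S$, and choose a rule $\gamma$ that $S$ attacks;
- append $(S,\gamma)$ to the list, and remove $S\cup\{\gamma\}$ from $U$.

By minimality, $\gamma\notin S$. Each new $S$ meets the current $U$, because the empty set and the sets $S_j\setminus\{\alpha\}$ are harmless. So the procedure stops after at most $m$ rounds, each taking polynomial time. At the end, $U$ and all sets $U\cup(S_j\setminus\{\alpha\})$ are harmless, and every rule outside $U$ occurs in a listed pair.

Rules of $U$ get the empty cube. For each pair $(S,\gamma)$, we give short cubes of one size to the members of $S$, and long cubes of one larger size to $\gamma$. Cubes for different pairs will be incomparable. Each long cube has an *owner* in $S$, and we arrange that

1. a long cube contains a short cube of $\beta\in S$ iff $\beta$ is not its owner;
2. every flip of a long cube contains a short cube of every member of $S$;
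3. every flip of a short cube of $\alpha$ lies in a long cube owned by $\alpha$.

These properties suffice. For a short cube $D$ of $\alpha$, we have $R[D]\setminus\{\alpha\}\subseteq U\cup(S\setminus\{\alpha\})$. For a long cube $P$ owned by $\alpha$, we have $R[P]\setminus\{\gamma\}=U\cup(S\setminus\{\alpha\})$. So Lemma 14 applies.

For strictness, let $P'$ be a flip of a long cube. Then $S\subseteq R[P']$ by (2), so adding $\gamma^{+P'}$ creates a clash, by $(\dagger)$. Next let $D'$ be a flip of a short cube of $\alpha$, and take $P\supseteq D'$ as in (3). Once $\alpha^{+D'}$ is added, every member of $S$ has a cube inside $P$. So $\gamma^{+P}$ is in a clash.

*Cubes for (a).* Let $g$ be least with $\binom g{\lfloor g/2\rfloor}\ge m$. Take $g$ qualifiers and give each pair its own subset $Y$ of $\lfloor g/2\rfloor$ of them. All cubes for that pair will mention exactly $Y$ among these $g$ qualifiers, so cubes for different pairs are incomparable.

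Take $\ell$ further qualifiers, where $\ell\geq3$ is the least odd integer with $2^{\ell-1}\ge m$. Give the members $\alpha\in S$ distinct even-weight words $c_\alpha\in\mathbb F_2^\ell$. For $y\in\mathbb F_2^Y$, let $\pi(y)$ be its parity. For every $y$ and every $\alpha\in S$:

- the word $(y,\ c_\alpha+\pi(y)\mathbf 1)$ is a long cube owned by $\alpha$;
- for each $i\le\ell$, the word $y$ together with the single value $z_i=c_{\alpha,i}+\pi(y)+1$ is a short cube of $\alpha$.

A full word $(y,z)$ contains a short cube of $\beta$ iff $z+\pi(y)\mathbf1\ne c_\beta$. This gives (1). Flipping a long cube changes $z+\pi(y)\mathbf 1$ in one position or in all $\ell$ positions. Its weight becomes odd, which gives (2). A flipped short cube of $\alpha$ satisfies $z_i=c_{\alpha,i}+\pi(y)$, which gives (3).

We have used $g+\ell=2\log_2m+O(\log\log m)$ qualifiers and polynomially many cubes.

*Cubes for (b).* For each pair, take private qualifiers $x_\alpha,y_\alpha$ for all $\alpha\in S$. The short cubes of $\alpha$ are $\{x_\alpha\}$, $\{y_\alpha\}$, and $\{\bar x_\beta\}$, $\{\bar y_\beta\}$ for $\beta\ne\alpha$. The long cubes owned by $\alpha$ are
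$$\{\bar x_\alpha,\bar y_\alpha,x_\beta\}\quad\text{and}\quad\{\bar x_\alpha,\bar y_\alpha,y_\beta\}\qquad(\beta\ne\alpha).$$
If $S=\{\alpha\}$, use $\{\bar x_\alpha,\bar y_\alpha\}$ instead. Properties (1) and (3) are immediate. A flip of a long cube owned by $\alpha$ contains a short cube of $\alpha$ and retains $\bar x_\alpha$ or $\bar y_\alpha$, which gives (2).

**Part (c).** In a flat profile, a set attacks $\gamma$ only if one of its members forms a clash with $\gamma$ in $R$. So the set $U$ of rules that occur in no clash of $R$ is harmless. Give these rules the empty cube.

Cover the other rules by at most $m$ clashes $(\gamma,\alpha)$. By flatness, $\mathsf{ant}(\alpha)\subseteq\mathsf{ant}(\gamma)$ in each. Assign separated patterns from Lemma 10 to these clashes. Give $\alpha$ the short cubes and $\gamma$ the long cubes.

For every cube $C$ of a rule $\phi$, we have $R[C]=U\cup\{\phi\}$, so Lemma 14 applies. By Definition 8, a flipped version of $\gamma$ reaches a version of $\alpha$, and a flipped version of $\alpha$ is reached by a version of $\gamma$. So the common ground is direct.

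**Part (d).** Put $R_1=R$. While $R_t$ attacks some rule $\gamma_t\in R$, define:

- $X_t$, the closure of $\mathsf{ant}(\gamma_t)\cup\{\mathsf{con}(\gamma_t)\}$ under the rules of $R_t$ whose consequents do not exclude $\mathsf{con}(\gamma_t)$;
- $A_t$, the set of rules of $R_t$ whose antecedents lie in $X_t$ and whose consequents exclude $\mathsf{con}(\gamma_t)$;
- $R_{t+1}=R_t\setminus(A_t\cup\{\gamma_t\})$.

The set $A_t$ is non-empty, since otherwise $X_t$ would be closed under $R_t$ and there would be no attack. So the process ends with a harmless set $U$, whose rules get the empty cube. The closure of $\mathsf{ant}(\gamma_t)\cup\{\mathsf{con}(\gamma_t)\}$ under $R_{t+1}$ is exactly $X_t$. In particular, $R_{t+1}$ does not attack $\gamma_t$.

For $\phi\in R_t\setminus R_{t+1}$ we define a *unit* for $\phi$, by downward induction on $t$. A unit assigns cubes on its own qualifiers to some rules, and it *marks* one cube of $\phi$.

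Let $\alpha=\phi$ if $\phi\in A_t$. Otherwise $\phi=\gamma_t$, and we choose any $\alpha\in A_t$. Take two subunits for each rule of $R_{t+1}\setminus U$, all on disjoint qualifiers, and two new qualifiers $y,z$. Let $P$ be the union of $\{y,z\}$ and the marked cubes of these subunits. Let $\bar P$ be $P$ with every atom reversed. In addition to the cubes of the subunits:

- give $\gamma_t$ the cubes $P$ and $\bar P$;
- give $\alpha$ the cubes $\{y,\bar p\}$ and $\{\bar y,p\}$ for each $p\in P\setminus\{y\}$.

Mark $P$ if $\phi=\gamma_t$, and mark $\{y,\bar z\}$ otherwise. The full construction takes disjoint units, one for each rule outside $U$. If these rules are listed by decreasing $t$, the $i$-th unit has at most $2\cdot3^{i-1}$ qualifiers, by induction. So the total is below $3^m$.

Each cube created by a unit has at least two atoms, mentions that unit's qualifier $y$, and mentions no qualifier outside the unit. Hence $R[D]=U\cup\{\alpha\}$ for each cube $D$ just given to $\alpha$. Inductively, the marked cube $Q$ of a subunit for $\psi$ satisfies $\psi\in R[Q]\subseteq R_{t+1}$. The cubes of each rule are closed under reversing all atoms, so
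$$R[P]=R[\bar P]=R_{t+1}\cup\{\gamma_t\}.$$
These equalities also maintain the inductive claim about marked cubes. The only assigned cubes properly inside $P$ or $\bar P$ belong to rules of $R_{t+1}$, and $\gamma_t\notin R_{t+1}$. So the cubes of each rule are pairwise incomparable, and Lemma 14 applies.

It remains to prove directness. A flip of a cube just given to $\alpha$ lies in $P$ or in $\bar P$. Since $\mathsf{ant}(\alpha)\subseteq X_t$, the corresponding version of $\gamma_t$ reaches the flipped rule, by $(\dagger)$.

A flip $P'$ of $P$ contains a cube of $\alpha$. For each rule of $R_{t+1}\setminus U$, it also leaves intact the marked cube of at least one of the two subunits. So $R[P']\supseteq R_{t+1}\cup\{\alpha\}$, and $\gamma_t^{+P'}$ reaches a version of $\alpha$. Flips of $\bar P$ are symmetric. ∎
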